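\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\spr}{\mathrm{spr}}
\newcommand{\owa}{\mathrm{owa}_{\pmb{v}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The approximability threshold for the average maximum weighted tardiness with uncertain processing times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper the single machine problem with the maximum weighted tardiness cost is studied under $K$ scenarios, where $K$ is a part of the input. It is assumed that the due dates and job weights are known and only the processing times vary. It is shown that the average cost cannot be approximated within any constant unless P=NP, which answers a question of Kasperski and Zieli\'nski. Moreover, it cannot be approximated within $(\frac12-\epsilon)\ln K$, for any $\epsilon>0$, unless NP can be solved in quasi-polynomial time. The constant $\frac12$ is exact. For the same model, a polynomial algorithm with ratio $(\frac12+\epsilon)\ln K+O_\epsilon(1)$ is constructed. It allows precedence constraints and any Ordered Weighted Averaging (OWA) criterion with nonincreasing weights.
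\end{abstract}

\section{Introduction}

A schedule often has to be fixed before the job parameters are known. A simple way of modelling this situation is to list $K$ possible realizations of the parameters, called \emph{scenarios}, and to aggregate the $K$ costs of a schedule into one number. Kasperski and Zieli\'nski~\cite{KZ16} proposed to do this by means of the OWA operator of Yager~\cite{YA88}, which gives a weight $v_i$ to the $i$th largest cost. Nonincreasing weights describe a range of attitudes, from the risk neutral average to the fully pessimistic maximum.

Let us recall what is known for the maximum weighted tardiness cost. The deterministic problem is solved by the algorithm of Lawler~\cite{LA73}. Its minmax version is also polynomially solvable, as was shown in~\cite{AC08} for unit job weights and in~\cite{KZ16} in general. It was proved in~\cite{KZ16} that a minmax schedule is a $1/v_1$-approximate solution when $v_1>0$, which gives the ratio $K$ for the average. The same paper shows that minimizing the average is strongly NP-hard for uncertain job weights, and NP-hard to approximate within $7/6-\epsilon$ for uncertain due dates. It asks whether a constant ratio can be achieved. The later paper~\cite{KZ19} carries the bound $7/6$ over to the conditional value at risk and gives an approximation scheme for constant~$K$. We are not aware of better published bounds for unbounded $K$.

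The negative results of~\cite{KZ16} leave out the case in which only the processing times are uncertain. Without job weights and precedence constraints this case is trivial, because the earliest due date order is optimal under all scenarios at once. We show that with deterministic job weights its approximability threshold is $\frac12\ln K$. The lower bound (Theorem~\ref{thmhard}) assumes $\mathrm{NP}\not\subseteq\mathrm{QP}$, where QP is the class of problems solvable in deterministic quasi-polynomial time. Under $\mathrm{P}\neq\mathrm{NP}$ the same construction excludes every constant ratio. The upper bound (Theorem~\ref{thmalg}) replaces the ratio $1/v_1$ by about $\frac12\ln(1/v_1)$ for all nonincreasing OWA weights. The bounds for the average are collected in Table~\ref{tabres}.

\begin{table}[ht]
\centering
\caption{Approximability of the average maximum weighted tardiness for large $K$. The new lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{QP}$.}\label{tabres}
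\begin{tabular}{llll}
\hline
Uncertain parameters & Hardness in~\cite{KZ16} & New lower bound & Upper bound\\ \hline
processing times only & none & $(\frac12-\epsilon)\ln K$ & $(\frac12+\epsilon)\ln K$ (new)\\
due dates only & $7/6-\epsilon$ & $2^{(\ln K)^{1-\epsilon}}$ & $K$~\cite{KZ16}\\
job weights only & strongly NP-hard & $2^{(\ln K)^{1-\epsilon}}$ & $K$~\cite{KZ16}\\ \hline
\end{tabular}
\end{table}

The closest earlier methods concern vertex covers in hypergraphs with edges of size $k$. For $k$-partite hypergraphs Lov\'asz~\cite{LO75} obtained the ratio $k/2$, Aharoni, Holzman and Krivelevich~\cite{AHK96} found a matching integrality gap, and Sachdeva and Saket~\cite{SS11} turned this gap into a nearly matching NP-hardness result. They used biased long codes, as did Dinur, Guruswami, Khot and Regev~\cite{DGKR05} for general hypergraphs (see~\cite{KM26} for recent improvements). We follow this line, with the orders of magnitude of the cost playing the role of the parts. Two difficulties have to be overcome. First, a job which is late under one scenario is also late under every scenario in which it is completed later, so the parts are not independent. Second, the sharp hardness results just mentioned concern constant~$k$, whereas we need edges whose size is at least of the order of the logarithm of the number of vertices.

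Section~\ref{secform} fixes the notation. Section~\ref{sechard} proves the lower bound, and Section~\ref{secalg} gives the matching algorithm. In Section~\ref{secother} a short reduction shows that the algorithm cannot be extended to uncertain due dates or job weights unless $\mathrm{NP}\subseteq\mathrm{QP}$.

\section{Problem formulation}\label{secform}

We use the notation of~\cite{KZ16}, and write $[K]=\{1,\dots,K\}$ and $[x]^+=\max\{0,x\}$. A set $J$ of jobs is processed on one machine, from time~0 and without preemption or idle time. A \emph{schedule} $\pi$ is an ordering of $J$ which respects the precedence constraints, if there are any. Job $j$ has a due date $d_j$, a weight $w_j$, and a processing time $p_j(S_i)$ under each scenario $S_i$, $i\in[K]$. All these numbers are nonnegative rationals. Except in Section~\ref{secother}, the due dates and job weights do not depend on the scenario. If $C_j(\pi,S_i)$ is the completion time of $j$, then the cost of $\pi$ under $S_i$ is
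$$f(\pi,S_i)=\max_{j\in J}w_j[C_j(\pi,S_i)-d_j]^+.$$

Let $\pmb v=(v_1,\dots,v_K)$ be nonnegative numbers with sum~1. For $\pmb t\in\mathbb R^K$, the value $\owa(\pmb t)$ is the sum over $i\in[K]$ of $v_i$ times the $i$th largest entry of $\pmb t$. The problem \textsc{Min-Owa}~$1|prec|\max w_jT_j$ asks for a schedule minimizing
$$\mathrm{OWA}(\pi)=\owa(f(\pi,S_1),\dots,f(\pi,S_K)).$$
We denote the minimum by $\OPT$. The special case with $v_i=1/K$ for all $i$ and no precedence constraints is \textsc{Min-Average}~$1||\max w_jT_j$. The list of scenarios may contain repetitions.

\section{Hardness of the problem}\label{sechard}

This section is devoted to the proof of our main result.

\begin{thm}\label{thmhard}
Let the number of scenarios be a part of the input. Then \textsc{Min-Average} $1||\max w_jT_j$ with deterministic due dates and job weights
\begin{enumerate}
\item[(i)] is not approximable within any constant unless $\mathrm P=\mathrm{NP}$,
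\item[(ii)] is not approximable within $(\frac12-\epsilon)\ln K$, for any fixed $\epsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{QP}$, even if this ratio is required only for sufficiently large $K$.
\end{enumerate}
Both statements hold for instances in which all processing times lie in $[1,2]$.
\end{thm}

We first replace the scheduling problem by a covering problem. We then build two objects from one instance of \textsc{Label Cover}. The first is a hypergraph with large edges and few vertices. The second is a system of short covering constraints, which is responsible for the constant $\frac12$. The hard instance is a composition of the two. Throughout the section $\epsilon\le 1/8$ is a positive constant such that $m=1/\epsilon$ is an integer, and $\rho=1+\epsilon$.

\subsection{A covering problem}

Let $Z$ be a finite set with positive rational weights $\omega(z)$. Its \emph{spread} is $\spr(Z)=\omega(Z)/\omega_{\min}$, where $\omega(Z)$ is the total weight and $\omega_{\min}$ is the smallest weight. Note that $|Z|\le\spr(Z)$. A \emph{chain} is a sequence $((z_1,\ell_1),\dots,(z_s,\ell_s))$ of elements $z_r\in Z$, not necessarily distinct, with rational \emph{levels} $0<\ell_1<\dots<\ell_s$. An \emph{assignment} is a function $\tau:Z\to\mathbb R_{\ge0}$, and $\cost(\tau)=\sum_z\omega(z)\tau(z)$. We say that
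\begin{itemize}
\item $\tau$ \emph{satisfies} the chain if there is $r\in[s]$ such that $\tau(z_{r'})\ge\ell_r$ for all $r'\ge r$;
\item $\tau$ \emph{misses} the chain if $\tau(z_r)<\ell_r$ for all $r\in[s]$.
\end{itemize}
A missed chain is not satisfied, and the empty chain is always missed. In the \textsc{Chain Cover} problem we are given nonempty chains and seek the least cost, denoted by $\mathrm{opt}$, of an assignment which satisfies all of them.

\begin{lem}\label{lemsched}
An instance of \textsc{Chain Cover} can be transformed, in time polynomial in its size and spread, into a scheduling instance of the type described in Theorem~\ref{thmhard} and a number $\xi>0$ such that
$$\spr(Z)\le K\le 2m\cdot\spr(Z)\qquad\text{and}\qquad \xi\cdot\mathrm{opt}\le\OPT\le\rho^2\xi\cdot\mathrm{opt}.$$
\end{lem}
\begin{proof}
For each $z\in Z$ we create a scenario $S_z$ and repeat it $\lceil m\omega(z)/\omega_{\min}\rceil$ times. The rounding increases this number by a factor of at most $\rho$. Hence $K$ is in the stated range. Moreover, for $\xi=m/(K\omega_{\min})$, the average cost of any schedule $\pi$ is between $\xi$ and $\rho\xi$ times $\sum_z\omega(z)f(\pi,S_z)$.

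Let $\ell_{\min}$ and $\ell_{\max}$ be the extreme levels in the instance, and put $\delta_r=(\epsilon/\rho)^r\ell_{\min}/\ell_{\max}\le1$ for $r\ge0$. We order the chains arbitrarily and create a block of jobs for each. Consider a chain $((z_1,\ell_1),\dots,(z_s,\ell_s))$. Let $h(z)$ be the last position of $z$ in it, with $h(z)=0$ if $z$ does not occur. The block is shown in Table~\ref{tabblock}. Its total processing time is $s+2$ under every scenario, and $t_0$ denotes the total processing time of the earlier blocks.

\begin{table}[ht]
\centering
\caption{The block of jobs for one chain.}\label{tabblock}
\begin{tabular}{l|lll}
Job & Processing time under $S_z$ & Due date & Weight\\ \hline
$j_1$ & $2-\delta_{h(z)}$ & $t_0+s+1-\delta_0$ & $\rho\ell_1/\delta_0$\\
$j_r$, $2\le r\le s$ & $1$ & $t_0+s+1-\delta_{r-1}$ & $\rho\ell_r/\delta_{r-1}$\\
$j_{s+1}$ & $1+\delta_{h(z)}$ & $t_0+s+2$ & $\ell_{\max}$\\ \hline
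\end{tabular}
\end{table}

Every job weight is at least $\ell_{\max}$. If $j_r$, $r\in[s]$, is completed at time $t_0+s+1-\delta_{h(z)}$, then its weighted tardiness is
\begin{equation}\label{eqtard}
\rho\ell_r\left[1-\delta_{h(z)}/\delta_{r-1}\right]^+\ \begin{cases}=0&\text{if }h(z)<r,\\ \in[\ell_r,\rho\ell_r]&\text{if }h(z)\ge r.\end{cases}
\end{equation}

Assume that $\tau$ satisfies all the chains. We process the blocks in order. If $\tau$ satisfies a chain at position $r$, then its block ends with $j_r,j_{s+1}$. The job $j_{s+1}$ is on time. So are the jobs of the block which precede $j_r$, since they are completed by $t_0+s$. If $h(z)\ge r$, then $\tau(z)\ge\ell_r$. Thus~(\ref{eqtard}) gives $f(\pi,S_z)\le\rho\tau(z)$ for all $z$, and $\OPT\le\rho^2\xi\cdot\mathrm{opt}$.

Conversely, let $\pi$ be any schedule and put $\tau(z)=f(\pi,S_z)$. Fix a chain, and let $j$ be the job processed last among $j_1,\dots,j_s$ and the jobs of the earlier blocks. Under $S_z$ it is completed no earlier than $t_0+s+1-\delta_{h(z)}\ge t_0+1$. If $j=j_r$, then $\tau$ satisfies the chain at position $r$ by~(\ref{eqtard}). Otherwise $d_j\le t_0$, so $\tau(z)\ge\ell_{\max}$ for all $z$, and the chain is again satisfied. Hence $\OPT\ge\xi\cdot\mathrm{opt}$.
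\end{proof}

\subsection{Label Cover and two lemmas on set families}

An instance of \textsc{Label Cover} consists of a bipartite graph $(U,V,E)$ which is regular on each side, a set of labels $\Sigma$, and a map $\phi_e:\Sigma\to\Sigma$ for each $e\in E$. A labeling gives a label to every vertex. It satisfies the edge $e=(u,v)$ if $\phi_e(\sigma_u)=\sigma_v$, where $\sigma_u$ and $\sigma_v$ are the labels of $u$ and $v$. We use the following standard consequence of the PCP theorem and parallel repetition.

\begin{thm}[\cite{ALMSS98,RA98,FE98}]\label{thmlc}
There is an integer $c_0\ge1$ with the following property. Given a \textsc{3-Sat} formula of size $\nu\ge2$ and an integer $Q\ge2$, one can construct in time $\nu^{O(\ln Q)}$ an instance of \textsc{Label Cover} with $|\Sigma|\le Q^{c_0}$. If the formula is satisfiable, then some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $Q^{-4}$ of the edges.
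\end{thm}

We fix such an instance for the rest of the section. For a distribution $\mu$ on a finite set $\Omega$, let $\mu^\Sigma$ be the product distribution on $\Omega^\Sigma$. For $B\subseteq\Sigma$ let $\chi_p(B)=p^{|B|}(1-p)^{|\Sigma|-|B|}$.

The first lemma takes the place of the bounds on intersecting families used in~\cite{DGKR05,SS11}. Its proof adapts the coupling argument of Marton~\cite{MA86}.

\begin{lem}\label{lemcouple}
Let $\alpha\in(0,1)$. For $i\in[R]$, let $\mu_i$ be a distribution on $\Omega$ and let $\mathcal F_i\subseteq\Omega^\Sigma$ satisfy $\mu_i^\Sigma(\mathcal F_i)\ge\alpha$. Let $\pmb o=(o_1,\dots,o_R)$ be a random vector with entries in $\Omega\cup\{*\}$ such that
$$\Pr[o_i=a]\le\mu_i(a)/(1+\alpha)\quad\text{for all }i\in[R],\ a\in\Omega.$$
Then there are $\pmb x_i\in\mathcal F_i$, $i\in[R]$, for which all but at most $R/\alpha^2$ labels are matched. Here a label $\sigma$ is \emph{matched} if, for some possible value of $\pmb o$, we have $\pmb x_i(\sigma)=o_i$ whenever $o_i\ne*$.
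\end{lem}
\begin{proof}
Let $\KL(q\|\mu)=\sum_aq(a)\ln(q(a)/\mu(a))$. By Jensen's inequality, $\KL(q\|\mu)\ge\mathbb E_q\psi-\ln\mathbb E_\mu e^\psi$ for every function $\psi$. Take $\psi=-\alpha$ on a set $W$ and $\psi=0$ elsewhere. Since $-\ln(1-y)\ge y$ and $1-e^{-\alpha}\ge\alpha/(1+\alpha)$, we get $\KL(q\|\mu)\ge\alpha(\mu(W)/(1+\alpha)-q(W))$. The best choice of $W$ gives
\begin{equation}\label{eqkl}
\sum_{a\in\Omega}\left[\frac{\mu(a)}{1+\alpha}-q(a)\right]^+\le\frac1\alpha\KL(q\|\mu).
\end{equation}

Let $P_i$ be $\mu_i^\Sigma$ conditioned on $\mathcal F_i$. We draw the vectors $\pmb x_1,\dots,\pmb x_R$ together, one label at a time. At label $\sigma$, let $q_i$ be the conditional distribution under $P_i$ of the coordinate $\sigma$, given the coordinates of $\pmb x_i$ already drawn. Draw a fresh copy of $\pmb o$. Then, for each $i$, draw $\pmb x_i(\sigma)$ given $o_i$ according to a maximal coupling. Thus $\pmb x_i(\sigma)$ has the distribution $q_i$, and $\Pr[o_i=\pmb x_i(\sigma)=a]=\min\{\Pr[o_i=a],q_i(a)\}$ for $a\in\Omega$. By~(\ref{eqkl}) and the union bound, the conditional probability that $\sigma$ is not matched is at most $\sum_i\KL(q_i\|\mu_i)/\alpha$.

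Each $\pmb x_i$ has the distribution $P_i$, so it belongs to $\mathcal F_i$. By the chain rule, the expectations of $\KL(q_i\|\mu_i)$, summed over all labels, give $\KL(P_i\|\mu_i^\Sigma)\le\ln(1/\alpha)\le1/\alpha$. The expected number of unmatched labels is therefore at most $R/\alpha^2$.
\end{proof}

The second lemma will be used to cover the unmatched labels by few additional sets. We call positive integers $C,D$ and numbers $p,\alpha\in(0,1)$ \emph{suitable} if
\begin{equation}\label{eqsuit}
C\le D,\qquad Dp\le\tfrac12,\qquad 16\,CD^3\left(\frac C{Dp}\right)^{C}<\alpha Q^4.
\end{equation}
An \emph{auxiliary triple} is $(v,j,B)$, where $v\in V$, $j\in[4D]$ and $B\subseteq\Sigma$. Its \emph{measure} is $\chi_p(B)/(4D|V|)$. These measures add up to~1.

\begin{lem}\label{lemaux}
Assume that the formula is unsatisfiable and that $C,D,p,\alpha$ are suitable. Let $\mathcal G$ be a set of auxiliary triples of measure at least $1-\alpha/8$. Let $U'\subseteq U$ with $|U'|\ge\alpha|U|$, and let $L_u\subseteq\Sigma$ with $|L_u|\le CD$ be given for each $u\in U'$. Then there are an edge $e=(u,v)$ with $u\in U'$, a set $I\subseteq[4D]$, and triples $(v,j,B_j)\in\mathcal G$, $j\in I$, such that $\phi_e(L_u)\subseteq\bigcup_{j\in I}B_j$.
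\end{lem}
\begin{proof}
Let $\mathcal G_{vj}=\{B:(v,j,B)\in\mathcal G\}$. Call the pair $(v,j)$ good if $\chi_p(\mathcal G_{vj})\ge1/2$, and call $v$ good if it is in at least $2D$ good pairs. At most a fraction $\alpha/4$ of the pairs, and hence at most a fraction $\alpha/2$ of the vertices in $V$, are not good.

Fix a good pair. A set of $D$ labels is \emph{bad} if no member of $\mathcal G_{vj}$ contains at least $C$ of its labels. A single label is bad if no member of $\mathcal G_{vj}$ contains it. A set drawn from $\chi_p$ contains at least $C$ out of $D$ given labels with probability at least
$$\binom DCp^C(1-p)^D\ge\gamma,\qquad\text{where }\gamma=\tfrac12(Dp/C)^C.$$
These events are independent for disjoint sets. So, if there are $s$ disjoint bad sets, then $1/2\le(1-\gamma)^s$ and $s\le1/\gamma$. In the same way, there are at most $1/p\le D/\gamma$ bad labels. Let $H_{vj}$ consist of the bad labels and of the union of a maximal family of disjoint bad sets. Then $|H_{vj}|\le2D/\gamma$, and $H_{vj}$ meets every bad set. For each good $v$ we choose $2D$ good pairs $(v,j)$ and let $H_v$ be the union of their sets $H_{vj}$. Thus $|H_v|\le4D^2/\gamma$.

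By regularity, at least a fraction $\alpha/2$ of the edges join $U'$ to good vertices. Suppose that $\phi_e(L_u)$ meets $H_v$ for all these edges. Choosing labels uniformly from the sets $L_u$ and $H_v$, we then satisfy in expectation at least a fraction $\alpha\gamma/(8CD^3)$ of all edges. By~(\ref{eqsuit}) this exceeds $Q^{-4}$, a contradiction.

Hence, for one of these edges, $\phi_e(L_u)$ contains no bad set and no bad label of any of the $2D$ chosen pairs. We go through the first $D$ of these pairs. As long as at least $D$ labels of $\phi_e(L_u)$ are uncovered, the current family $\mathcal G_{vj}$ has a member which covers $C$ of them. As $|\phi_e(L_u)|\le CD$, fewer than $D$ labels remain after this stage. The other $D$ pairs cover them one by one.
\end{proof}

From now on $c=c_0+1$, and $Q$ is a multiple of $cm$ which is larger than a constant depending only on $\epsilon$. We set
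$$k=\big((1+5\epsilon/c)Q\big)^c,\qquad N=\lceil\ln^2Q\rceil.$$
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $Q\to\infty$. They are uniform in $\nu$ and may depend on $\epsilon$, except that the constant in $O(\epsilon)$ is absolute.

\subsection{A hypergraph with large edges}

A \emph{cover} of a hypergraph is a set of vertices which meets every hyperedge.

\begin{lem}\label{lemouter}
In time $\nu^{Q^{O(1)}}$ one can construct a hypergraph on a set $X$, with vertex weights $\omega_X$ and nonempty hyperedges of size at most $k$, such that $\omega_X(X)=O(k)$, $\ln\spr(X)=O(k+\ln Q\ln\nu)$, and:
\begin{enumerate}
\item[(a)] if the formula is satisfiable, then some cover has weight at most $e^\epsilon$;
\item[(b)] otherwise, every cover has weight at least $(1-7\epsilon)k$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\alpha=\epsilon/c$, $C=2/\alpha^3$, $D=\alpha Q$ and $p=\alpha^2/(8Q)$. These parameters are suitable, since $C$ and $Dp$ are constants and $D^3=O(Q^3)$.

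We begin with a smaller hypergraph. Its vertices are the pairs $(u,A)$, $u\in U$, $A\subseteq\Sigma$, of weight $Q\chi_{1/Q}(A)/|U|$, and the auxiliary triples, each of weight $8Q/\alpha$ times its measure. For each edge $e=(u,v)$, consider the sets of at most $(1+5\alpha)Q$ vertices of the forms $(u,A)$ and $(v,j,B)$. Such a set is a hyperedge if, for every $\sigma\in\Sigma$, it contains a pair with $\sigma\in A$ or a triple with $\phi_e(\sigma)\in B$. The total weight is $O(Q)$, and every weight is at least $p^{|\Sigma|}/(4D(|U|+|V|))$. So the logarithm of the spread is $O(|\Sigma|\ln Q+\ln Q\ln\nu)$, and $|\Sigma|\ln Q\le k$.

If a labeling satisfies all edges, then the pairs with $\sigma_u\in A$ and the triples with $\sigma_v\in B$ form a cover of weight $1+\alpha$.

Assume now that the formula is unsatisfiable, and let $Y$ be a set of vertices of weight at most $(1-\alpha)^2Q$. Let $\mathcal F_u=\{A:(u,A)\notin Y\}$. By Markov's inequality, the set $U'$ of those $u$ for which $\chi_{1/Q}(\mathcal F_u)\ge\alpha$ has at least $\alpha|U|$ elements. For $u\in U'$ we apply Lemma~\ref{lemcouple} with $\Omega=\{0,1\}$, $R=(1+\alpha)Q$, $\mu_i(1)=1/Q$, and all the families equal to $\mathcal F_u$. The vector $\pmb o$ has the entry 1 at one uniformly chosen position and $*$ elsewhere. We obtain $R$ members of $\mathcal F_u$ which cover all labels outside a set $L_u$ of size at most $R/\alpha^2\le CD$. The triples in $Y$ have measure at most $\alpha/8$. So, by Lemma~\ref{lemaux}, for some $u\in U'$ the $R$ corresponding pairs can be completed to a hyperedge by at most $4D$ triples outside $Y$. Thus $Y$ is not a cover.

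We now use the standard self-improvement of monotone covering problems (see, e.g.,~\cite{ABMP01}). The product of hypergraphs $\mathcal H_1$ and $\mathcal H_2$ has the pairs of their vertices as its vertices, with the weights multiplied. Its hyperedges are the sets $\bigcup_{x\in F}\{x\}\times F_x$, where $F$ is a hyperedge of $\mathcal H_1$ and each $F_x$ is a hyperedge of $\mathcal H_2$. A set $Y$ covers the product if and only if those $x$ for which $\{y:(x,y)\in Y\}$ covers $\mathcal H_2$ form a cover of $\mathcal H_1$. Hence the minimum cover weights multiply. So do the total weights, the spreads and the bounds on the size of the hyperedges.

The required hypergraph is the product of $c$ copies of the smaller one. Indeed, $(1+\alpha)^c\le e^\epsilon$ and $(1-\alpha)^{2c}Q^c\ge(1-7\alpha)^ck\ge(1-7\epsilon)k$. There are at most $(|X|+1)^k$ hyperedges, and they can be listed within the stated time.
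\end{proof}

\subsection{A system of short chains}

Let $\Delta=(1-\epsilon)^2mN/2$.

\begin{lem}\label{leminner}
In time $\nu^{Q^{O(1)}}$ one can construct a set $Z$ with weights $\omega_Z$, a number $\Lambda$, and a family $\mathcal T$ of $m$-tuples of chains on $Z$. All levels lie in $(1,\Lambda]$, and every tuple contains a nonempty chain. Moreover, $\omega_Z(Z)=O(1)$, $\ln\spr(Z)=O(k+\ln Q\ln\nu)$, $\ln\Lambda\le(\epsilon+o(1))N$, and:
\begin{enumerate}
\item[(a)] if the formula is satisfiable, then some assignment $\tau^*$ of cost at most $1+7\epsilon$ satisfies at least one chain of every tuple;
\item[(b)] otherwise, for any assignments $\tau_1,\dots,\tau_m$ with $\sum_i\cost(\tau_i)\le\Delta$, there is a tuple whose $i$th chain is missed by $\tau_i$ for every $i\in[m]$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\Omega=\{0,\dots,N\}$ and $\kappa=2\epsilon(1+3\epsilon)/N$. For $a\in\Omega$ define a distribution $\mu_a$ on $\Omega$ by
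$$\mu_a(r)=\kappa\left[1-\rho^{r-a-1}\right]^+,\qquad r\in[N],$$
with the remaining probability, which is at least $1/2$, placed on~0. Its support is $\{0,\dots,a\}$. For $r\ge1$ the value $\mu_a(r)$ is nondecreasing in $a$.

Put $\alpha=\epsilon$, $C=\lceil m^3N^{1/3}\rceil$, $D=\lceil N^{2/3}\rceil$ and $p=N^{-3}$. These parameters are suitable, because the logarithm of the left-hand side of the last inequality in~(\ref{eqsuit}) is $O(N^{1/3}\ln N)=o(\ln Q)$. Let $\lambda_j=\rho^NN^{3j}$ for $j=0,\dots,4D$, and let $\Lambda=\lambda_{4D}$. The set $Z$ consists of
\begin{itemize}
\item the elements $(u,a,\pmb x)$, where $u\in U$, $a\in[N]$, $\pmb x\in\{0,\dots,a\}^\Sigma$, of weight $\rho^{-a}\mu_a^\Sigma(\pmb x)/|U|$;
\item the auxiliary triples $(v,j,B)$, each of weight $N^2/\lambda_j$ times its measure.
\end{itemize}
We have $\omega_Z(Z)\le m+1$, $\ln\Lambda\le\epsilon N+12D\ln N$ and $\ln\spr(Z)=O(N+|\Sigma|\ln N+\ln Q\ln\nu)$. These imply the stated estimates.

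Labels $\sigma_u$ and $\sigma_v$ determine the following values on the elements belonging to $u$ and $v$:
\begin{equation}\label{eqhonest}
\tau^*(u,a,\pmb x)=\begin{cases}\rho^{\pmb x(\sigma_u)}&\text{if }\pmb x(\sigma_u)\ge1,\\0&\text{otherwise,}\end{cases}
\qquad
\tau^*(v,j,B)=\begin{cases}\lambda_j&\text{if }\sigma_v\in B,\\ \lambda_{j-1}&\text{otherwise.}\end{cases}
\end{equation}
For each edge $e=(u,v)$, consider the $m$-tuples of chains whose elements belong to $u$ or $v$ and whose levels are among $\rho,\dots,\rho^N,\lambda_1,\dots,\lambda_{4D}$. We put such a tuple into $\mathcal T$ if, for every $\sigma\in\Sigma$, the values~(\ref{eqhonest}) with $\sigma_u=\sigma$ and $\sigma_v=\phi_e(\sigma)$ satisfy at least one of its chains. There are at most $(|Z|+1)^{m(N+4D)}$ candidates for each edge, which gives the running time.

We first prove (a). Take a labeling which satisfies all edges and define $\tau^*$ by~(\ref{eqhonest}). It satisfies a chain of every tuple. The auxiliary triples contribute at most $N^2(p+N^{-3})\le\epsilon$ to its cost. The other elements contribute
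$$\sum_{a=1}^N\sum_{r=1}^a\rho^{r-a}\mu_a(r)\le N\kappa\sum_{d\ge0}\rho^{-d}(1-\rho^{-d-1})=\frac{N\kappa\rho^2}{\rho^2-1}\le(1+3\epsilon)\rho^2\le1+6\epsilon.$$

We now prove (b). For $u\in U$, $i\in[m]$ and $a\in[N]$, let $t_{ia}$ be the mean of $\tau_i(u,a,\cdot)$ under $\mu_a^\Sigma$, divided by $1-\epsilon$. We suppress $u$ in the notation. By Markov's inequality, the family $\mathcal F_{ia}=\{\pmb x:\tau_i(u,a,\pmb x)\le t_{ia}\}$ satisfies $\mu_a^\Sigma(\mathcal F_{ia})\ge\epsilon$. The average of $\sum_{i,a}\rho^{-a}t_{ia}$ over $u$ is at most $(1-\epsilon)mN/2$. So the set $U'$ of those $u$ for which
\begin{equation}\label{eqcheap}
\sum_{i,a}\rho^{-a}t_{ia}\le mN/2
\end{equation}
has at least $\epsilon|U|$ elements.

Fix $u\in U'$. For $r\in[N]$, let $a(i,r)$ be the largest $a$ with $t_{ia}<\rho^r$, or 0 if there is none. This number is nondecreasing in $r$. Since $t_{ia}\ge\rho^r$ whenever $a>a(i,r)$, we get
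$$\sum_{a=1}^N\rho^{-a}t_{ia}\ge\sum_{r=1}^N(\rho^r-\rho^{r-1})\sum_{a=a(i,r)+1}^N\rho^{-a}=\sum_{r=1}^N\left(\rho^{r-a(i,r)-1}-\rho^{r-N-1}\right)\ge\sum_{r=1}^N\rho^{r-a(i,r)-1}-m.$$
Put $\beta_{ir}=\mu_{a(i,r)}(r)$. The last estimate and~(\ref{eqcheap}) yield, for $N\ge2m^2$,
\begin{equation}\label{eqmass}
\sum_{i,r}\beta_{ir}\ge\kappa\left(mN-\frac{mN}2-m^2\right)\ge(1+3\epsilon)(1-\epsilon)\ge\rho.
\end{equation}

Call the pair $(i,r)$ \emph{active} if $\beta_{ir}>0$. For such a pair $a(i,r)\ge r\ge1$. We apply Lemma~\ref{lemcouple} with the active pairs as indices. The pair $(i,r)$ is given the distribution $\mu_{a(i,r)}$ and the family $\mathcal F_{i,a(i,r)}$. To draw $\pmb o$, choose $(i,r)$ with probability proportional to $\beta_{ir}$, set $o_{ir'}=r$ for all active $(i,r')$ with $r'\ge r$, and set the other entries to $*$. The entry $o_{ir'}$ takes only the values $*$ and $1,\dots,r'$. For $1\le r\le r'$, inequality~(\ref{eqmass}) and monotonicity give
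$$\Pr[o_{ir'}=r]\le\mu_{a(i,r)}(r)/\rho\le\mu_{a(i,r')}(r)/\rho,$$
so the lemma applies. We obtain vectors $\pmb x_{ir}\in\mathcal F_{i,a(i,r)}$ for which the set $L_u$ of unmatched labels has size at most $mN/\epsilon^2\le CD$.

Let $\mathcal G$ be the set of auxiliary triples with $\tau_1(v,j,B)<\lambda_j$. The other triples have measure at most $\Delta/N^2\le\epsilon/8$. Lemma~\ref{lemaux} gives an edge $e=(u,v)$ with $u\in U'$ and triples $(v,j,B_j)\in\mathcal G$, $j\in I$, whose sets cover $\phi_e(L_u)$. For this $u$, let the $i$th chain consist of the entries
$$\big((u,a(i,r),\pmb x_{ir}),\ \rho^r\big),\qquad (i,r)\text{ active},$$
in the order of increasing $r$. To the first chain we append the entries $((v,j,B_j),\lambda_j)$, $j\in I$, in the order of increasing $j$. The $i$th chain is missed by $\tau_i$, by the definitions of $\mathcal F_{ia}$, $a(i,r)$ and $\mathcal G$.

It remains to check that this tuple belongs to $\mathcal T$. Fix $\sigma\in\Sigma$ and consider the values~(\ref{eqhonest}) for $\sigma$ and $\phi_e(\sigma)$. If $\sigma$ is matched, then there is an active pair $(i,r)$ such that $\pmb x_{ir'}(\sigma)=r$ for all active $(i,r')$ with $r'\ge r$. Every auxiliary triple has a value of at least $\lambda_0\ge\rho^r$. So the $i$th chain is satisfied at the level $\rho^r$. If $\sigma\in L_u$, then $\phi_e(\sigma)\in B_j$ for some $j\in I$. This triple and all the later ones have values of at least $\lambda_j$, so the first chain is satisfied at the level $\lambda_j$.
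\end{proof}

\subsection{The composition}

\begin{proof}[Proof of Theorem~\ref{thmhard}]
Let $M=k(m+1)$ and $G=k^2\Lambda$. We define an instance of \textsc{Chain Cover} on $X\times[M]\times Z$, in which the element $(x,b,z)$ has the weight $\omega_X(x)\omega_Z(z)G^{-b}$. We refer to $b$ as a \emph{band}. The \emph{copy at $(x,b)$} of a chain on $Z$ is obtained by replacing each entry $(z,\ell)$ with $((x,b,z),G^b\ell)$. Its levels lie in $(G^b,G^b\Lambda]$.

Choose a hyperedge $F$, a tuple from $\mathcal T$ for each $x\in F$, and pairwise distinct bands $b(x,i)$, $x\in F$, $i\in[m]$. For all $x$ and $i$ take the copy at $(x,b(x,i))$ of the $i$th chain of the tuple of $x$. Concatenating these copies in the order of increasing bands gives a nonempty chain. The instance contains the chains obtained from all such choices.

Assume that the formula is satisfiable. Let $Y$ be the cover from Lemma~\ref{lemouter}(a), and let $\tau^*$ be the assignment from Lemma~\ref{leminner}(a). Define
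$$\tau(x,b,z)=G^b\left(\mathbf 1_Y(x)\,\tau^*(z)+k^{-2}\right).$$
Consider a chain built from a hyperedge $F$, and take $x\in F\cap Y$. Since $\tau^*$ satisfies a chain of the tuple of $x$, the assignment $\tau$ satisfies its copy, say in band $b$. All the elements of the later bands have values of at least $G^{b+1}k^{-2}=G^b\Lambda$. So the whole chain is satisfied, and
\begin{equation}\label{eqyes}
\mathrm{opt}\le M\left(e^\epsilon(1+7\epsilon)+O(1/k)\right)\le(1+10\epsilon)k(m+1).
\end{equation}

Assume now that the formula is unsatisfiable, and let $\tau$ satisfy all the chains. Define assignments on $Z$ by $\tau_{xb}(z)=G^{-b}\tau(x,b,z)$. Then $\cost(\tau)=\sum_x\omega_X(x)\sum_b\cost(\tau_{xb})$. Call $x$ \emph{cheap} if $\sum_b\cost(\tau_{xb})\le k\Delta$.

Suppose that all vertices of a hyperedge $F$ are cheap. We distribute bands among them by the round robin rule known from fair division. Each $x\in F$ ranks the bands by nondecreasing $\cost(\tau_{xb})$. In each of $m$ rounds, every $x\in F$ in turn takes the first free band in its ranking. As $|F|\le k$, the band $b(x,i)$ taken in round $i$ has rank at most $ik$. Its cost is thus at most the average cost of the bands with ranks $ik+1,\dots,(i+1)k$. Summing over $i$, we get
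$$\sum_{i\in[m]}\cost(\tau_{x,b(x,i)})\le\frac1k\sum_{b\in[M]}\cost(\tau_{xb})\le\Delta.$$
By Lemma~\ref{leminner}(b), each $x\in F$ has a tuple whose $i$th chain is missed by $\tau_{x,b(x,i)}$ for all $i$. The resulting concatenation is missed by $\tau$, a contradiction. Hence the vertices which are not cheap form a cover, and Lemma~\ref{lemouter}(b) implies
\begin{equation}\label{eqno}
\mathrm{opt}\ge(1-7\epsilon)k\cdot k\Delta.
\end{equation}

The spread of the instance is between $G^{M-1}$ and $G^M\spr(X)\spr(Z)$. Every chain has at most $MN^{O(1)}$ entries, with levels from a fixed set of this size. So the instance, and the scheduling instance obtained from it by Lemma~\ref{lemsched}, can be built in time $\nu^{Q^{O(1)}}$. By~(\ref{eqyes}) and~(\ref{eqno}), any algorithm for the scheduling problem with a ratio smaller than
$$\frac{(1-7\epsilon)(1-\epsilon)^2}{(1+10\epsilon)\rho^3}\cdot\frac{kN}2$$
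decides whether the formula is satisfiable.

For constant $Q$ the reduction is polynomial. The above ratio tends to infinity with $Q$, which proves (i).

To prove (ii), choose $Q\ge\ln\nu$ with $Q=O(\ln\nu)$. The reduction is then quasi-polynomial, and $\ln Q\ln\nu\le k$. Since $\ln k=O(\sqrt N)$, we have $\ln G\le(\epsilon+o(1))N$. Therefore
$$\ln K\le M\ln G+O(k)\le(1+\epsilon+o(1))kN.$$
Also, $K$ tends to infinity with $\nu$. For large $\nu$ the above ratio is thus at least $(\frac12-O(\epsilon))\ln K$. As $\epsilon$ can be arbitrarily small, (ii) follows.
\end{proof}

\section{Approximation algorithm}\label{secalg}

We now show that the constant $\frac12$ in Theorem~\ref{thmhard} is attained.

\begin{thm}\label{thmalg}
Let the due dates and job weights be deterministic, and let $v_1\ge\dots\ge v_K$. For every fixed $\epsilon>0$, \textsc{Min-Owa}~$1|prec|\max w_jT_j$ has a deterministic polynomial time algorithm with ratio $(\frac12+\epsilon)\ln(1/v_1)+O_\epsilon(1)$.
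\end{thm}

The assumption on the due dates and job weights is used only in the next lemma. It says that, if given bounds on the costs cannot be met, then one scenario for each value of the bound suffices to prove it.

\begin{lem}\label{lemhelly}
Given nonnegative rationals $t_1,\dots,t_K$, one can find in polynomial time either a schedule with $f(\pi,S_i)\le t_i$ for all $i$, or a set $I\subseteq[K]$ such that the numbers $t_i$, $i\in I$, are pairwise distinct and no schedule satisfies $f(\pi,S_i)\le t_i$ for all $i\in I$.
\end{lem}
\begin{proof}
As in~\cite{LA73,KZ16}, we fill the schedule from the end. Let $D$ be the set of jobs not yet placed, and let $p(D,S_i)$ be its total processing time under $S_i$. At the last free position we put any job $j\in D$ which has no successor in $D$ and satisfies $w_j[p(D,S_i)-d_j]^+\le t_i$ for all $i$. If $D$ becomes empty, then we have the required schedule.

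Suppose that no such job exists for some $D\neq\emptyset$. In each group of scenarios with the same value of $t_i$ choose one with the largest $p(D,S_i)$, and let $I$ be the set of the chosen indices. Take any schedule $\pi$, and let $j$ be the last job of $D$ in it. This job has no successor in $D$, so $w_j[p(D,S_i)-d_j]^+>t_i$ for some $i$. The inequality remains true when $i$ is replaced with the chosen member of its group. Since $C_j(\pi,S_i)\ge p(D,S_i)$, we get $f(\pi,S_i)>t_i$ for some $i\in I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmalg}]
Let $\epsilon\in(0,1)$ be rational and $\rho=1+\epsilon$. The value $f^*=\min_\pi\max_if(\pi,S_i)$ and a schedule attaining it can be computed in polynomial time~\cite{KZ16}. We have $v_1f^*\le\OPT\le f^*$ and $v_1\ge1/K$. We may assume that $f^*>0$. By trying $O_\epsilon(\ln K)$ values and keeping the best schedule found, we may also assume that we know a number $B$ with $\OPT\le B\le\rho\,\OPT$.

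Let $\ell_r=\epsilon B\rho^r$ for $r\ge0$. Let $R$ be the least integer such that $\ell_R\ge B/v_1$ and $R\ge R_0$, where $R_0$ depends only on $\epsilon$ and is fixed below. As $\ln\rho\ge\epsilon/\rho$, we have
\begin{equation}\label{eqR}
\epsilon R\le\rho\ln(1/v_1)+O_\epsilon(1).
\end{equation}

\emph{The relaxation.} We use variables $y_{ir}\in[0,1]$, $i\in[K]$, $0\le r<R$, and put $y_{iR}=0$. Let $P$ be the set of vectors $\pmb y$ such that
\begin{align}
&\sum_{r=0}^{R-1}(\ell_{r+1}-\ell_r)\,\owa(y_{1r},\dots,y_{Kr})\le\rho B,\label{eqobj}\\
&\sum_{i\in I}y_{i,r(i)}\ge1.\label{eqcut}
\end{align}
Here~(\ref{eqcut}) is imposed for all $I\subseteq[K]$ and $r(i)\in\{0,\dots,R\}$, $i\in I$, such that no schedule satisfies $f(\pi,S_i)\le\ell_{r(i)}$ for all $i\in I$. For nonincreasing weights, $\owa$ is the maximum of the linear functions obtained by permuting the weights. So $P$ is a polytope defined by inequalities of polynomial encoding length, and~(\ref{eqobj}) can be separated by sorting.

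The polytope is nonempty. Indeed, all costs of an optimal schedule $\pi^*$ are at most $\OPT/v_1\le\ell_R$. Set $y_{ir}=1$ if $f(\pi^*,S_i)>\ell_r$, and $y_{ir}=0$ otherwise. Then~(\ref{eqcut}) holds. One ordering of the scenarios sorts all the vectors $(y_{1r},\dots,y_{Kr})$, and $\sum_r(\ell_{r+1}-\ell_r)y_{ir}\le\rho f(\pi^*,S_i)$. This gives~(\ref{eqobj}).

\emph{The rounding.} Let $\pmb y$ have entries in $[0,1]$ and satisfy~(\ref{eqobj}). As in the rounding of Lov\'asz~\cite{LO75}, we use thresholds whose sum is at most~1. Put $q=1-1/\rho$, $A=\epsilon R/2$ and
$$\theta(d)=\frac qA\sum_{j=1}^d(1-\rho^{-j}),\qquad d=0,1,\dots$$
A \emph{grid} is a sequence of integers $0\le r_1<\dots<r_s<R\le r_{s+1}$, where $s\ge0$. Write $\theta_h=\theta(r_{h+1}-r_h)$ for $h\in[s]$. The grid is \emph{admissible} if $\sum_h\theta_h\le1$. For each scenario $S_i$, let $r(i)$ be the first $r_h$, $h\in[s]$, with $y_{i,r_h}<\theta_h$, and let $r(i)=R$ if there is none. Put $t_i=\ell_{r(i)}$.

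Let $g(j)=v_1+\dots+v_j$, with $g(0)=0$. For a nonnegative vector $\pmb t$ we have $\owa(\pmb t)=\int_0^\infty g(|\{i:t_i>x\}|)\,dx$. In particular, the nonincreasing function $g_r(x)=g(|\{i:y_{ir}\ge x\}|)$ has the integral $\owa(y_{1r},\dots,y_{Kr})$ over $x>0$. Since $t_i>\ell_{r_h}$ implies $y_{i,r_h}\ge\theta_h$, we obtain
\begin{equation}\label{eqround}
\owa(\pmb t)\le\ell_{\min\{r_1,R\}}+\sum_{h=1}^s(\ell_{r_{h+1}}-\ell_{r_h})\,g_{r_h}(\theta_h).
\end{equation}

Select every nonnegative integer independently with probability $q$. The selected integers below $R$, together with the next selected one, form a random grid. Since $1-q=1/\rho$, the first term in~(\ref{eqround}) has the expectation $(qR+1)\ell_0\le(\epsilon^2R+\epsilon)B$. The probability that $r$ and $r+d$ are consecutive selected integers is $q^2\rho^{1-d}$, and
$$q^2\rho^{1-d}(\ell_{r+d}-\ell_r)=A(\ell_{r+1}-\ell_r)\big(\theta(d)-\theta(d-1)\big).$$
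So the expectation of the sum in~(\ref{eqround}) equals
$$A\sum_{r=0}^{R-1}(\ell_{r+1}-\ell_r)\sum_{d\ge1}\big(\theta(d)-\theta(d-1)\big)g_r(\theta(d))\le A\sum_{r=0}^{R-1}(\ell_{r+1}-\ell_r)\int_0^\infty g_r(x)\,dx\le A\rho B.$$

The differences between consecutive selected integers are independent and geometrically distributed. For such a difference $d$, the variable $A\theta(d)$ does not depend on $R$, and its mean is
$$q\sum_{j\ge1}(1-\rho^{-j})\rho^{1-j}=\frac\rho{\rho+1}.$$
By the strong law of large numbers, as $R\to\infty$ we have $s/R\to q$ and
$$\sum_{h=1}^s\theta_h\to\frac2\epsilon\cdot\frac{q\rho}{\rho+1}=\frac2{2+\epsilon}<1$$
almost surely. We fix $R_0$ so that for $R\ge R_0$ the random grid is admissible with probability at least $1/\rho$. Then some admissible grid satisfies
\begin{equation}\label{eqgood}
\owa(\pmb t)\le\rho\left(\rho A+\epsilon^2R+\epsilon\right)B.
\end{equation}
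Such a grid can be found by enumeration. Indeed, all grids with $s=0$ give the same $\pmb t$. As $\theta(d)\ge q^2d/A$, there are at most $2^RA/q^2$ other admissible grids, which is polynomial in $K$ by~(\ref{eqR}).

We apply Lemma~\ref{lemhelly} to the resulting vector $\pmb t$. If it returns a schedule $\pi$, then~(\ref{eqR}) and~(\ref{eqgood}) give
\begin{equation}\label{eqfinal}
\mathrm{OWA}(\pi)\le\owa(\pmb t)\le\left(\big(\tfrac12+O(\epsilon)\big)\ln(1/v_1)+O_\epsilon(1)\right)\OPT.
\end{equation}
If it returns a set $I$, then the numbers $r(i)$, $i\in I$, are distinct. Each $y_{i,r(i)}$ is smaller than the corresponding $\theta_h$, or is 0 when $r(i)=R$. By admissibility $\sum_{i\in I}y_{i,r(i)}<1$, so we have found a violated inequality~(\ref{eqcut}).

\emph{The algorithm.} We follow the round-or-cut scheme of~\cite{CFLP00}. Given a separation oracle, the ellipsoid method finds in polynomial time a point of a polytope defined by inequalities of polynomial encoding length, or reports that it is empty~\cite[Chapter~6]{GLS88}. We run it on $P$. For each queried point we test the bounds $0\le y_{ir}\le1$ and~(\ref{eqobj}), and then apply the rounding. We stop as soon as a schedule is obtained. If this never happens, then every answer has been a valid violated inequality. The method then ends with a point of $P$, and the rounding applied to that point must give a schedule. This schedule satisfies~(\ref{eqfinal}), and it remains to rescale $\epsilon$.
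\end{proof}

Since $v_1\ge1/K$, Theorems~\ref{thmhard} and~\ref{thmalg} yield the following conclusion.

\begin{cor}
Assume that $\mathrm{NP}\not\subseteq\mathrm{QP}$ and that only the processing times are uncertain. The infimum of the numbers $a$ for which \textsc{Min-Average}~$1||\max w_jT_j$ is approximable within $a\ln K$ for all large $K$ equals $\frac12$. The same is true of \textsc{Min-Owa}~$1|prec|\max w_jT_j$ with nonincreasing OWA weights given in the input.
\end{cor}

\section{Uncertain due dates or job weights}\label{secother}

The restriction to uncertain processing times in Theorem~\ref{thmalg} cannot be dropped unless $\mathrm{NP}\subseteq\mathrm{QP}$. This follows from a routine reduction, similar to those known for monotone satisfying assignments~\cite{ABMP01}.

\begin{prop}
Let all processing times be equal to~1, and let either only the due dates or only the job weights be uncertain. Then \textsc{Min-Average}~$1||\max w_jT_j$ is not approximable within $2^{(\ln K)^{1-\epsilon}}$, for any fixed $\epsilon\in(0,1)$, unless $\mathrm{NP}\subseteq\mathrm{QP}$.
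\end{prop}
\begin{proof}
Take the instance from Theorem~\ref{thmlc} and let $s=|\Sigma|$. For the $b$th edge $e=(u,v)$ we create a block of jobs $(e,\sigma)$, $\sigma\in\Sigma$. There is a scenario for each pair in $U\times\Sigma$, repeated $|V|$ times, and for each pair in $V\times\Sigma$, repeated $|U|$ times. The job $(e,\sigma)$ is \emph{marked} under the scenarios $(u,\sigma)$ and $(v,\phi_e(\sigma))$. In the first variant its weight is~1, and its due date is $bs-1$ when it is marked and $bs$ otherwise. In the second variant its due date is $bs-1/s$, and its weight is $s$ when it is marked and 1 otherwise.

If a labeling satisfies all edges, then we process the blocks in order and end each of them with $(e,\sigma_u)$. The cost is at most~1 under a fraction $1/s$ of the scenarios and at most $1/s$ under the others. So the average is at most $2/s$.

Assume that the formula is unsatisfiable, and consider a schedule with the average cost $a/s$. For $u\in U$ let $L_u$ be the set of labels $\sigma$ such that the cost under $(u,\sigma)$ is at least~1, and define $L_v$ in the same way. Then $\phi_e(L_u)$ meets $L_v$ for every edge. If the blocks are processed in order, this is witnessed by the last job of each block. Otherwise some job is late by at least~1 under every scenario, and all these sets equal $\Sigma$.

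The mean of $|L_u|+|L_v|$ over the edges is at most $2a$. So at least half of the edges have $|L_u||L_v|\le4a^2$. Choosing labels uniformly from these sets shows that $1/(8a^2)\le Q^{-4}$, that is, $a\ge Q^2/3$. The gap is thus at least $Q^2/6$, while $\ln K=O(\ln Q\ln\nu)$. For $\ln Q=\Theta((\ln\nu)^{1/\epsilon})$ the reduction is quasi-polynomial and $(\ln K)^{1-\epsilon}=o(\ln Q)$.
\end{proof}

\section{Conclusion and open problems}

We have determined how far the $K$-approximation of Kasperski and Zieli\'nski for the average maximum weighted tardiness can be improved when only the processing times are uncertain. The ratio $(\frac12+\epsilon)\ln K$ is achievable for large $K$, and the constant $\frac12$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{QP}$. Several questions remain. Under $\mathrm P\ne\mathrm{NP}$ alone we have excluded only constant ratios, and it would be interesting to obtain the threshold by a polynomial reduction. Our hard instances have strongly correlated processing times, so they say nothing about independent ones. Finally, we have not determined the best ratio as a function of the number of jobs.

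\end{document}
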